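\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf\Pi}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\amax}{a_{\max}}
\providecommand{\keywords}[1]{\textbf{\textit{keywords:}} #1}

\begin{document}
\title{A Short Convergence Proof for the Primal-Dual\\ Incremental Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Jalilzadeh's $\mathcal O(1/\sqrt K)$ bound on the suboptimality and infeasibility of the primal-dual incremental gradient method for nonsmooth convex finite sums under conic constraints. The original analysis is built around a cancellation of momentum terms. We show that no cancellation is needed: these terms are of the same order as the error already caused by the cyclic updates, and the rate follows from one projection inequality and one telescoping sum. The original statement needs two corrections, one to the radius of the dual set and one to a constant factor. We show by examples that neither can be omitted.
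\end{abstract}
\keywords{Incremental Subgradient; Saddle Point; Conic Constraint; Convergence Rate.}

\section{Introduction}\label{intro}
Incremental methods are designed for problems whose data come in many blocks, of which only a few can be processed at a time. We study such a method for the problem
\begin{align}\label{p1}
\min_{x\in X}\ f(x)\triangleq\sum_{i=1}^m f_i(x)\quad\mbox{s.t.}\quad A_ix-b_i\in-\cK_i,\quad i=1,\dots,m.
\end{align}
Here $X\subset\R^n$ is compact and convex, $f_i:\R^n\to\R$ is convex, $A_i\in\R^{d_i\times n}$, $b_i\in\R^{d_i}$, and $\cK_i\subseteq\R^{d_i}$ is a closed convex cone. Stacking the blocks, we write the constraints as $Ax-b\in-\cK$, where $\cK=\prod_i\cK_i\subseteq\R^d$ and $d=\sum_i d_i$.

Let $\cK^*$ be the dual cone of $\cK$, and let $y^{(i)}\in\R^{d_i}$ denote the $i$th block of a multiplier $y\in\R^d$. For a radius $r>0$, put $Y\triangleq\{y:\max_i\|y^{(i)}\|\le r\}$ and $Z\triangleq Y\cap\cK^*$. The method works on the saddle point problem
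\begin{align}\label{sp}
\min_{x\in X}\max_{y\in Z}\ \phi(x,y)\triangleq\sum_{i=1}^m\phi_i(x,y),\qquad \phi_i(x,y)\triangleq f_i(x)+\langle y^{(i)},A_ix-b_i\rangle .
\end{align}

\paragraph{Motivation.} In applications such as basis pursuit denoising and the constrained Lasso, the cones are simple but the feasible set is not. The primal-dual incremental gradient (PDIG) method of Jalilzadeh \cite{J} never projects onto the feasible set, and Theorem 1 of \cite{J} gives it a deterministic rate of $\mathcal O(1/\sqrt K)$ after $K$ cycles. The proof takes several pages. Since this is the rate of the plain subgradient method, it is natural to ask for an equally plain argument.

\paragraph{Related work.} Nedi\'c and Bertsekas \cite{NB} analyze the incremental subgradient method by comparing each inner iterate with the first iterate of its cycle. The same comparison appears in \cite{KY} and \cite{J}, and we use it too. Averaging for saddle point problems goes back to Nemirovski and Yudin \cite{NY}. Nedi\'c and Ozdaglar \cite{NO} obtain rates for the non-incremental subgradient method from one primal and one dual distance estimate, and they control infeasibility through a dual set that contains the optimal multipliers with a margin. We borrow both ideas; see also \cite{O} for variable step-sizes. Our summation with decreasing step-sizes is that of Zinkevich \cite{Z}, and absorbing a small perturbation of a subgradient into an error term is also standard \cite{NB2}.

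The dual update of PDIG has a momentum term of the type used in \cite{CP,HA}. There the momentum terms are made to cancel, which yields $\mathcal O(1/K)$ rates for smooth couplings. The analysis in \cite{J}, the only one of PDIG that we know, follows this pattern. It uses a descent lemma for nonsmooth functions, three applications of Young's inequality, two auxiliary parameter sequences, a condition coupling the step-sizes, and four telescoping sums.

\paragraph{Contribution.} We observe that the bound on the length of a step, which the comparison of \cite{NB} requires anyway, already disposes of the momentum term. This removes the descent lemma, Young's inequality, the auxiliary sequences and the coupling condition, and only the squared distances remain to be telescoped. The problem class, updates, step-sizes and averages are those of \cite{J}. The constant is explicit and, as in \cite{J}, of order $m^2$.

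Theorem 1 of \cite{J} is not correct exactly as printed, and our statement differs from it in two places.
\begin{enumerate}
\item In \cite{J} the radius is $r=(B+1)/\sqrt m$, where $B$ bounds the norm of a dual solution $y^*$, and the proof takes for granted that a certain test multiplier $\tilde y$ lies in $Y$. This can fail, and the method may then not solve \eqref{p1}. We allow every $r>0$, including that of \cite{J}. We prove the rate whenever $\tilde y\in Y$, and also whenever $y^*$ is interior to $Y$. Both conditions hold on every instance if $r=B+1$, or if the formula of \cite{J} is used with a sufficiently large $B$.
\item In comparing the absolute suboptimality with the primal-dual gap, a factor $\max\{1,\|y^*\|\}$ is needed. It does not affect the rate.
\end{enumerate}

Section \ref{sec:assump} fixes the assumptions, and Section \ref{sec:rate} states and proves the theorem. Section \ref{sec:sharp}, on which the proof does not depend, justifies the two corrections.

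\section{Assumptions and definitions}\label{sec:assump}
This section collects the notation, the hypotheses, and one fact about cones.

\paragraph{Notation.} Vector norms are Euclidean and matrix norms are spectral. For a closed convex set $S$, we write $\proj_S$ for the projection onto $S$ and $\dist_S$ for the distance to $S$. The matrix $U_i\in\R^{d\times d_i}$ embeds the $i$th block, so that $U_i^Ty=y^{(i)}$.

\begin{assumption}\label{assump1}
(a) Problem \eqref{p1} has a primal-dual solution $(x^*,y^*)\in X\times\cK^*$, that is,
\begin{align}\label{saddle}
\phi(x^*,y)\le f(x^*)\le\phi(x,y^*)\qquad\mbox{for all } x\in X,\ y\in\cK^*.
\end{align}
(b) Each $f_i$ is convex and $L$-Lipschitz, and need not be differentiable.\\
(c) $X$ is compact and convex, and $\|x\|\le D$ for all $x\in X$.\\
(d) $\|y^*\|\le B$.
\end{assumption}

\begin{definition}\label{def}
Let $\amax\triangleq\max_i\|A_i\|$, which must be positive for the step-sizes below to be defined, and set
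\[
P\triangleq L+\amax r,\qquad Q\triangleq3\amax D+\max_i\|b_i\|,\qquad M\triangleq P^2+Q^2/\amax .
\]
\end{definition}

The subgradients of $f_i$ have norm at most $L$. On $X\times Z$, each $\phi_i$ is $P$-Lipschitz in $x$ and $Q$-Lipschitz in $y$.

\begin{lemma}\label{cone}
Let $v\in\R^d$, $s=\dist_{-\cK}(v)$ and $u=\proj_{\cK^*}(v)/\|\proj_{\cK^*}(v)\|$, with the convention $0/0=0$. Then $\langle u,v\rangle=s$, and $\langle y,v\rangle\le\|y\|s$ for all $y\in\cK^*$.
\end{lemma}
\begin{proof}
Moreau's decomposition \cite{M} states that $v=\proj_{-\cK}(v)+\proj_{\cK^*}(v)$ with orthogonal summands. Hence $s=\|\proj_{\cK^*}(v)\|=\langle u,v\rangle$, and $\langle y,v\rangle\le\langle y,\proj_{\cK^*}(v)\rangle\le\|y\|s$ for $y\in\cK^*$.
\end{proof}

\section{Convergence analysis}\label{sec:rate}
Algorithm \ref{alg1} recalls the method of \cite{J} for problem \eqref{sp}. We start it in $X\times Z$, as the proof in \cite{J} implicitly does. Remark \ref{rem} covers all other starting points.

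\begin{algorithm}[htbp]
\caption{The PDIG method \cite{J}}\label{alg1}
{\bf input:} $(x_1,y_1)\in X\times Z$ and step-sizes $\gamma_k,\eta_k>0$; put $x_{1,0}=x_1$, $A_0=A_m$, $U_0=U_m$\\
{\bf for} $k=1,2,\dots$ {\bf do}\\
\mbox{}\quad $(x_{k,1},y_{k,1})\gets(x_k,y_k)$\\
\mbox{}\quad {\bf for} $i=1,\dots,m$ {\bf do}\\
\mbox{}\qquad $y_{k,i+1}\gets\proj_Z\big(y_{k,i}+\eta_kU_i(A_ix_{k,i}-b_i)+\eta_kU_{i-1}A_{i-1}(x_{k,i}-x_{k,i-1})\big)$\\
\mbox{}\qquad $x_{k,i+1}\gets\proj_X\big(x_{k,i}-\gamma_k(g_{k,i}+A_i^TU_i^Ty_{k,i+1})\big)$ with $g_{k,i}\in\partial f_i(x_{k,i})$\\
\mbox{}\quad {\bf end for}\\
\mbox{}\quad $x_{k+1,0}\gets x_{k,m}$ and $(x_{k+1},y_{k+1})\gets(x_{k,m+1},y_{k,m+1})$\\
{\bf end for}
\end{algorithm}

\begin{theorem}\label{th1}
Under Assumption \ref{assump1}, run Algorithm \ref{alg1} with any $r>0$ and with $\eta_k=\frac1{\amax\sqrt k}$ and $\gamma_k=\frac1{\amax+\sqrt k}$. For $K\ge1$ let $(\bar x_K,\bar y_K)\triangleq\frac1K\sum_{k=1}^K(x_k,y_k)$, and define (with $0/0=0$)
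\[
\tilde y\triangleq(\|y^*\|+1)\frac{\proj_{\cK^*}(A\bar x_K-b)}{\|\proj_{\cK^*}(A\bar x_K-b)\|},\qquad G_K\triangleq\phi(\bar x_K,\tilde y)-\phi(x^*,\bar y_K).
\]
Then
\begin{align}\label{lower}
\max\left\{\frac{|f(\bar x_K)-f(x^*)|}{\max\{1,\|y^*\|\}},\ \dist_{-\cK}(A\bar x_K-b)\right\}\le G_K .
\end{align}
Moreover, with $C\triangleq2(1+\amax)D^2+2m\amax r^2+m(m+9)M$, the following hold.
\begin{itemize}
\item[(a)] If $\tilde y\in Y$, which is the case for every $K$ when $r\ge B+1$, then $G_K\le C/\sqrt K$.
\item[(b)] If $\rho\triangleq r-\max_i\|y^{*(i)}\|>0$, then $G_K\le\big(1+\frac{\|y^*\|+1}{\rho}\big)C/\sqrt K$.
\end{itemize}
\end{theorem}

The proof rests on the usual inequality for a projected step, from which we derive a bound on the primal-dual gap.

\begin{lemma}\label{step}
Let $S$ be closed and convex, $w\in S$, $\alpha>0$ and $w^+=\proj_S(w-\alpha h)$. Then $\|w^+-w\|\le\alpha\|h\|$, and
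\[
\langle h,w^+-v\rangle\le\tfrac1{2\alpha}\big(\|w-v\|^2-\|w^+-v\|^2\big)\qquad\mbox{for all }v\in S.
\]
\end{lemma}
\begin{proof}
The optimality condition of the projection gives
\[
2\alpha\langle h,w^+-v\rangle\le2\langle w-w^+,w^+-v\rangle=\|w-v\|^2-\|w^+-v\|^2-\|w^+-w\|^2 .
\]
For the first claim take $v=w$ and use Cauchy--Schwarz. For the second, drop the last term.
\end{proof}

\begin{lemma}\label{gap}
In the setting of Theorem \ref{th1}, $\phi(\bar x_K,y)-\phi(x,\bar y_K)\le C/\sqrt K$ for all $(x,y)\in X\times Z$.
\end{lemma}
\begin{proof}
Fix $(x,y)\in X\times Z$. Write $z_{k,i}=(x_{k,i},y_{k,i})$, $z_k=(x_k,y_k)$ and
\[
V_k(x',y')\triangleq\tfrac1{2\gamma_k}\|x'-x\|^2+\tfrac1{2\eta_k}\|y'-y\|^2 .
\]
Step $(k,i)$ has the form $y_{k,i+1}=\proj_Z(y_{k,i}+\eta_kq)$ and $x_{k,i+1}=\proj_X(x_{k,i}-\gamma_kp)$, where
\[
p=g_{k,i}+A_i^TU_i^Ty_{k,i+1},\qquad q=U_i(A_ix_{k,i}-b_i)+e,\qquad e=U_{i-1}A_{i-1}(x_{k,i}-x_{k,i-1}).
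\]
Since $\|p\|\le P$ and $\|q\|\le Q$, Lemma \ref{step} gives
\begin{align}\label{move}
\|x_{k,i+1}-x_{k,i}\|\le\gamma_kP,\qquad\|y_{k,i+1}-y_{k,i}\|\le\eta_kQ .
\end{align}
The difference $x_{k,i}-x_{k,i-1}$ is the preceding primal step, or zero if $k=i=1$. As $\gamma_{k-1}\le2\gamma_k$ for $k\ge2$, the momentum term satisfies $\|e\|\le2\amax\gamma_kP$. It is supported on one block, so
\begin{align}\label{mom}
\langle e,y_{k,i+1}-y\rangle\le2r\|e\|\le4\gamma_kP^2 .
\end{align}

Now $q-e$ is the gradient of the affine function $\phi_i(x_{k,i},\cdot)$, and $p$ is a subgradient of $\phi_i(\cdot,y_{k,i+1})$ at $x_{k,i}$. Using these two facts, then \eqref{move} and \eqref{mom}, and then Lemma \ref{step}, we get
\begin{align*}
\phi_i(x_{k,i},y)-\phi_i(x,y_{k,i+1})
&\le\langle q-e,y-y_{k,i+1}\rangle+\langle p,x_{k,i}-x\rangle\\
&\le\langle q,y-y_{k,i+1}\rangle+\langle p,x_{k,i+1}-x\rangle+5\gamma_kP^2\\
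&\le V_k(z_{k,i})-V_k(z_{k,i+1})+5\gamma_kP^2 .
\end{align*}
By \eqref{move} and the Lipschitz continuity of $\phi_i$, replacing $x_{k,i}$ by $x_k$ and $y_{k,i+1}$ by $y_k$ changes the left side by at most $(i-1)\gamma_kP^2+i\eta_kQ^2$. Since $\gamma_kP^2+\eta_kQ^2\le M/\sqrt k$, it follows that
\begin{align}\label{one}
\phi_i(x_k,y)-\phi_i(x,y_k)\le V_k(z_{k,i})-V_k(z_{k,i+1})+(i+4)M/\sqrt k .
\end{align}
Sum over $i\le m$ and $k\le K$. Jensen's inequality and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$ give, with $V_0\triangleq0$,
\[
K\big(\phi(\bar x_K,y)-\phi(x,\bar y_K)\big)\le\sum_{k=1}^K\big(V_k(z_k)-V_{k-1}(z_k)\big)+m(m+9)M\sqrt K,
\]
where we dropped $-V_K(z_{K+1})\le0$. The sequences $1/\gamma_k$ and $1/\eta_k$ increase, while $\|x_k-x\|^2\le4D^2$ and $\|y_k-y\|^2\le4mr^2$. So the last sum is at most
\[
2D^2/\gamma_K+2mr^2/\eta_K\le\big(2(1+\amax)D^2+2m\amax r^2\big)\sqrt K.\qedhere
\]
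\end{proof}

It remains to choose the test points. The argument for \eqref{lower} and (a) is the duality argument of \cite{J}, and (b) uses the margin idea of \cite{NO}.

\paragraph{Proof of Theorem \ref{th1}.}
Let $s$ and $u$ be as in Lemma \ref{cone} for $v=A\bar x_K-b$, and put $\delta=f(\bar x_K)-f(x^*)$. Then $\tilde y=(\|y^*\|+1)u\in\cK^*$, and
\begin{align}\label{G}
G_K=f(\bar x_K)-\phi(x^*,\bar y_K)+(\|y^*\|+1)s .
\end{align}
By \eqref{saddle} and Lemma \ref{cone},
\[
G_K\ge\delta+(\|y^*\|+1)s\qquad\mbox{and}\qquad0\le\phi(\bar x_K,y^*)-f(x^*)\le\delta+\|y^*\|s .
\]
Hence $s\le G_K$, $\delta\le G_K$ and $-\delta\le\|y^*\|s\le\|y^*\|G_K$, which proves \eqref{lower}.

Part (a) is Lemma \ref{gap} at $(x^*,\tilde y)$. For (b), note that $y^*+\rho u\in Z$. Thus \eqref{saddle} and Lemma \ref{gap} give
\[
\rho s\le\rho s+\phi(\bar x_K,y^*)-\phi(x^*,\bar y_K)=\phi(\bar x_K,y^*+\rho u)-\phi(x^*,\bar y_K)\le C/\sqrt K .
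\]
Lemma \ref{gap} at $(x^*,0)$ gives $f(\bar x_K)-\phi(x^*,\bar y_K)\le C/\sqrt K$. Inserting both bounds in \eqref{G} proves (b).\qed

\begin{remark}\label{rem}
For an arbitrary start $(x_1,y_1)\in\R^n\times\R^d$, the inequalities of Lemma \ref{gap} and Theorem \ref{th1} hold with an added term $\mathcal O(1/K)$, so the rates are unchanged. Indeed, $z_{k,i}\in X\times Z$ for $k\ge2$, so \eqref{one} holds for $k\ge3$. Summing from $k=3$, both proofs apply to $\hat z_K=\frac1{K-2}\sum_{k=3}^Kz_k\in X\times Z$, with $C\sqrt K/(K-2)$ in place of $C/\sqrt K$. Finally, $(\bar x_K,\bar y_K)-\hat z_K=(z_1+z_2-2\hat z_K)/K=\mathcal O(1/K)$, and every quantity being estimated is a Lipschitz function of the average (for $G_K$, see \eqref{G}).
\end{remark}

\section{Sharpness results}\label{sec:sharp}
Theorem 1 of \cite{J} asserts $G_K\le\mathcal O(1/\sqrt K)$ for $r=(B+1)/\sqrt m$ with no further condition, and it asserts \eqref{lower} without the denominator. We show that both assertions can fail. First, on every instance, the requirement that $Y$ contain a dual solution in its interior is necessary except possibly for the boundary case.

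\begin{proposition}\label{nec}
In the setting of Theorem \ref{th1}, if $f(\bar x_K)\to f(x^*)$, then $Y$ contains a dual solution.
\end{proposition}
\begin{proof}
Let $\hat y\in Z$ be a cluster point of $\{\bar y_K\}$. Taking $y=0$ in Lemma \ref{gap} and passing to the limit gives $f(x^*)\le\phi(x,\hat y)$ for all $x\in X$. So $\hat y$ satisfies \eqref{saddle} in place of $y^*$.
\end{proof}

In the next two examples $n=d_i=1$, $\cK_i=\R_+$, $A_1=1$ and $b_1=0$, so the first constraint is $x\le0$.

\paragraph{Example 1.} (The radius) Let $X=[-1,1]$ and $f_1(x)=-x$. For $i\ge2$ let $f_i=0$, $A_i=0$ and $b_i=1$. Then $x^*=0$ and
\[
\min_{x\in X}\phi(x,y)=-|y^{(1)}-1|-\sum_{i\ge2}y^{(i)},
\]
so $y^*=(1,0,\dots,0)$ is the only dual solution. Take $B=1$, for which the radius of \cite{J} is $r=2/\sqrt m$.

If $m\ge5$, then $y^*\notin Y$. By Proposition \ref{nec}, the suboptimality does not tend to zero from any start in $X\times Z$.

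If $m=4$, then $r=1$ and $y^*$ lies on the boundary of $Y$. Start at $(x_1,y_1)=(1,y^*)$. Every dual step is projected back to $y^*$, and every primal direction is zero. Thus $\bar x_K=1$, and the infeasibility and $G_K$ both equal $1$ for all $K$. So $\rho>0$ cannot be relaxed to $\rho\ge0$.

\paragraph{Example 2.} (The factor) Let $m=1$, $X=[0,1]$, $f(x)=-Bx$ with $B>1$, and $r=B+1$. Then $(x^*,y^*)=(0,B)$ satisfies \eqref{saddle}. Starting from $x_1=1$, we have $\bar x_K\ge1/K>0$, so $\tilde y=B+1$ and $G_K=\bar x_K$. Therefore $|f(\bar x_K)-f(x^*)|=\|y^*\|G_K>G_K$ for every $K$, and the denominator in \eqref{lower} cannot be reduced.

\section{Concluding remarks}
The $\mathcal O(1/\sqrt K)$ rate of PDIG follows from the projection inequality and the fact that each step in cycle $k$ has length $\mathcal O(1/\sqrt k)$. The momentum term enters only through its size and support, so the same proof covers the method with that term deleted. What the method does need is a dual set large enough to contain an optimal multiplier, and any positive margin around that multiplier gives the full rate.

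\end{document}
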